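# THE AUBIN PROPERTY FORCES UNIQUENESS FOR CANONICALLY PERTURBED GENERALIZED EQUATIONS WITH REDUCIBLE CONIC CONSTRAINTS, WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations with a $\mathcal C^1$ base mapping, not necessarily a gradient, and a $\mathcal C^2$ constraint $g(y)\in\Theta$, where $\Theta$ is convex and $\mathcal C^2$-cone reducible at each of its points. The equation is perturbed by a tilt and the constraint by a shift. Assuming no constraint qualification, we prove that the solution map has the Aubin property if and only if it is locally single-valued and Lipschitz continuous. Under Robinson's qualification condition, uniqueness already follows from the Aubin property in the tilt alone, provided that it is uniform over small shifts. Both kinds of stability are characterized by neighborhood conditions on linearized systems, including coherent orientation. Lagrange multipliers may be nonunique throughout. For inequality constraints we obtain a converse to the classical stability theorem based on constant rank and strong coherent orientation.

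**Key words.** variational analysis, conic programming, Aubin property, strong regularity, degenerate constraints, coherent orientation, branch set

**AMS subject classifications.** 49J53, 90C31, 90C33

## 1. Introduction

Our starting point is the *canonically perturbed conic program*

$$\text{minimize }\ \varphi(y)-\langle a,y\rangle\quad\text{subject to }\ g(y)+b\in\Theta, \tag{1.1}$$

with decision variable $y\in\mathbb R^m$, *tilt* $a\in\mathbb R^m$, and *shift* $b\in\mathbb R^l$. Its stationary points solve, for $f=\nabla\varphi$, the *generalized equation*

$$a\in f(y)+\widehat N_{\Gamma(b)}(y),\qquad \Gamma(b):=\{y\mid g(y)+b\in\Theta\}, \tag{1.2}$$

where $\widehat N$ is the regular normal cone. Let $S(a,b)$ be the set of solutions to (1.2). Fix $\bar y\in S(0,0)$ and put $\bar z:=g(\bar y)$ and $\bar v:=-f(\bar y)$.

The *standing assumptions* are that $f\colon\mathbb R^m\to\mathbb R^m$ is an arbitrary $\mathcal C^1$ mapping, that $g\colon\mathbb R^m\to\mathbb R^l$ is $\mathcal C^2$, and the following.

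**(A)** The set $\Theta$ is closed, convex, and *$\mathcal C^2$-cone reducible* at each $z\in\Theta$. That is, there are an open set $V\ni z$, a $\mathcal C^2$ submersion $h\colon V\to\mathbb R^k$ with $h(z)=0$, and a pointed closed convex cone $\Xi\subset\mathbb R^k$ such that $\Theta\cap V=h^{-1}(\Xi)$.

Convex polyhedra, Lorentz cones, semidefinite cones, and their products satisfy (A); see [1].

Mordukhovich, Outrata, and Ramírez [19] developed a second-order stability theory for (1.2) with $b=0$. They used a weaker, pointwise form of (A) together with the *nondegeneracy* condition

$$\nabla g(\bar y)\mathbb R^m+\operatorname{lin}T_\Theta(\bar z)=\mathbb R^l, \tag{1.3}$$

and they ended by posing the problem of relaxing it. We do not assume (1.3). Some of our results use the much weaker *Robinson qualification condition*

$$N_\Theta(\bar z)\cap\ker\nabla g(\bar y)^*=\{0\}. \tag{1.4}$$

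We ask whether solutions that move in a Lipschitzian way as *sets* must be *unique*. Dontchev and Rockafellar [4] proved this for variational inequalities over polyhedra. For Karush–Kuhn–Tucker (KKT) systems of second-order cone and semidefinite programs at local minimizers, see [2, 3]. Ma and Sun [14] then proved it for generalized equations over any fixed $\mathcal C^2$-cone reducible convex set.

These theorems do not cover general degenerate constraints. The Aubin property of the KKT mapping forces (1.3) by [11], and without (1.3) the set $\Gamma(0)$ need not be reducible. For a fixed nonreducible set the conclusion is false, as an example in [14] shows. Ouyang and Milzarek [20] determine when such branching occurs for definable prox-regular subdifferentials.

For degenerate nonlinear programs, Kojima [12] characterized strong stability under $\mathcal C^2$ perturbations, and Klatte and Kummer [10] described both the Aubin property and single-valued Lipschitzian behavior of $S$ through generalized derivatives. Sufficient conditions involving constant rank are given in [6, 13], and a theory based on local monotonicity in [18].

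We show that *branching never survives all small shifts*. Under the standing assumptions we prove the following.

- For almost every fixed shift $b$, the Aubin property of $S(\cdot,b)$ implies local uniqueness at every solution satisfying Robinson's condition (Theorem 4.2).
- Under (1.4), the Aubin property in $a$, uniformly in $b$, is equivalent to local uniqueness with Lipschitzian dependence on $a$ and Hölderian dependence of order $1/2$ on $b$. It is also equivalent to a coherent orientation condition (Theorem 5.1).
- With no qualification condition, $S$ has the Aubin property if and only if it has a single-valued Lipschitzian localization. This too is characterized through linearized systems (Theorem 5.2).

To our knowledge these statements are new even for inequality constraints. Examples 6.3 and 6.4 show that the uniformity in $b$ cannot be dropped and that the exponent $1/2$ cannot be improved.

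As in [14, 20], we use open mappings and degree theory. The new step is to show that a branch point would persist under *every* small shift, whereas the points where nonuniqueness of multipliers matters are too few to carry branching for *almost every* shift. Sard's theorem does not apply to $\mathcal C^2$ data. We use instead the coarea formula and a theorem of Martio, Rickman, and Väisälä [15] on the size of branch sets.

Section 2 collects the tools. Section 3 excludes branching where the second-order model is quadratic, and Section 4 estimates the remaining points. Section 5 contains the main theorems, Section 6 gives applications and examples, and Section 7 discusses limitations.

Our notation follows [24]. An asterisk denotes the transpose of a matrix or the polar of a cone, and $\operatorname{lin}K:=K\cap(-K)$. The symbol $P_K$ denotes the metric projection, $\mathbb B$ the closed unit ball, and $\mathcal H^d$ the Hausdorff measure.

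## 2. Tools of Variational Analysis and Topology

The map $S$ has the *Aubin property* at the reference point if there are $\kappa\ge0$ and a neighborhood $Y$ of $\bar y$ such that

$$S(a,b)\cap Y\subset S(a',b')+\kappa\big(\|a-a'\|+\|b-b'\|\big)\mathbb B \tag{2.1}$$

for all $(a,b)$ and $(a',b')$ near $(0,0)$. If (2.1) is required only for $b'=b$, we speak of the *Aubin property in $a$ uniformly in $b$*; cf. [5]. A *single-valued localization* of $S$ is a function $s$ with $S(a,b)\cap Y=\{s(a,b)\}$ for all $(a,b)$ near $(0,0)$.

### 2.1. The second-order model

Let $y\in\Gamma(b)$ and $z:=g(y)+b$, and suppose that (1.4) holds at $(y,z)$. Then

$$\widehat N_{\Gamma(b)}(y)=N_{\Gamma(b)}(y)=\nabla g(y)^*N_\Theta(z).$$

Take $v\in N_{\Gamma(b)}(y)$ and a reduction $(h,\Xi)$ at $z$, and define

$$G=G(y,z):=\nabla h(z)\nabla g(y),\qquad Q_\xi:=\nabla^2\langle\xi,h(g(\cdot)+b)\rangle(y),$$

$$\Sigma:=\{\xi\in\Xi^*\mid G^*\xi=v\},\qquad K:=\{w\mid Gw\in\Xi,\ \langle v,w\rangle=0\}.$$

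Thus $\Sigma$ is the multiplier set and $K$ is the critical cone. We use the following known result; see [9, 17] and [24, Theorem 13.40]. The indicator function $\delta_{\Gamma(b)}$ is twice epi-differentiable at $y$ for $v$, with second subderivative

$$q(w)=\delta_K(w)+\max_{\xi\in\Sigma}\langle w,Q_\xi w\rangle, \tag{2.2}$$

and $N_{\Gamma(b)}$ is proto-differentiable at $(y,v)$ with $DN_{\Gamma(b)}(y,v)=\partial(\tfrac12q)$.

Call the pair $(y,v)$ *quadratic* if $q$ is the sum of $\delta_K$ and a quadratic form. This holds whenever the forms $Q_\xi$, $\xi\in\Sigma$, coincide on $K$, and in particular when the multiplier is unique.

Countably many reductions serve all points of $\Theta$. Indeed, since $\Xi$ is pointed, a point $z'\in\Theta\cap V$ has $\dim\operatorname{lin}T_\Theta(z')=l-k$ exactly when $h(z')=0$. Apply Lindelöf's theorem to each level set of this dimension. We obtain a countable family of reductions, fixed from now on, whose manifolds $M:=h^{-1}(0)$ cover $\Theta$. With each of them we associate

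$$X:=\mathbb R^m\times M\times\mathbb R^k,\qquad \beta(y,z,\xi):=z-g(y). \tag{2.3}$$

The manifold $X$ has dimension $m+l$. The derivative of $\beta\colon X\to\mathbb R^l$ is surjective if and only if $G(y,z)$ is.

### 2.2. Open mappings

Let $\Omega\subset\mathbb R^m$ be open and connected, and let $\Phi\colon\Omega\to\mathbb R^m$ be continuous. We call $\Phi$ *discrete* if its fibers consist of isolated points. Its *branch points* are the points where it is not a local homeomorphism. It is *linearly open* with rate $\gamma>0$ if

$$\Phi(u)+\gamma r\mathbb B\subset\Phi(u+r\mathbb B)\quad\text{whenever }u+r\mathbb B\subset\Omega.$$

By compactness, this property passes to locally uniform limits with the same rate. A Lipschitzian $\Phi$ is *coherent* if $\sigma\det\nabla\Phi\ge0$ almost everywhere (a.e.) for some $\sigma\in\{-1,1\}$.

We need four classical facts. For $m=1$, facts (F1), (F3), and (F4) are elementary.

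**(F1)** (Černavskii, Väisälä; see [25] and [22, Chapter I].) If $\Phi$ is open and discrete, then its local topological index is nonzero and has the same sign throughout $\Omega$. Its branch points are exactly the points where the index differs from $\pm1$. In particular, an open, discrete, Lipschitzian mapping is coherent.

**(F2)** ([15]; see also [22, Section III.5].) If $m\ge2$ and $\Phi$ is open and discrete with nonempty branch set $\mathcal B$, then $\mathcal H^{m-2}(\Phi(\mathcal B))>0$.

**(F3)** ([16].) If $\Phi$ is $\ell$-Lipschitzian and $\sigma\det\nabla\Phi\ge c>0$ a.e., then $\Phi$ is linearly open with a rate depending only on $\ell$, $c$, and $m$.

**(F4)** (Weak continuity of Jacobians; see [26].) A locally uniform limit of equi-Lipschitzian coherent mappings is coherent.

### 2.3. Normal maps

The next lemma turns (1.2) into a Lipschitzian equation.

**LEMMA 2.1 (parameterization of the normal cone graphs).** *Assume (1.4). Then there are $\tau>0$, open balls $\mathcal U$ about $\bar u:=\bar y+\tau\bar v$ and $\mathcal O$ about $0$, and mappings $P_b\colon\mathcal U\to\mathbb R^m$ for $b\in\mathcal O$ with the following properties.*

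(i) *We have $(u-P_b(u))/\tau\in N_{\Gamma(b)}(P_b(u))$. Conversely, if $v\in N_{\Gamma(b)}(y)$ and $(y,v,b)$ is near $(\bar y,\bar v,0)$, then $y=P_b(y+\tau v)$.*

(ii) *$\|P_b(u)-P_{b'}(u')\|\le2\|u-u'\|+\|b-b'\|^{1/2}$.*

(iii) *Each $P_b$ is directionally differentiable. Let $q$ be given by (2.2) at $y=P_b(u)$ and $v=(u-y)/\tau$. Then $(w,p)\mapsto w+\tau p$ is a bi-Lipschitzian map of $\operatorname{gph}\partial(\frac12q)$ onto $\mathbb R^m$, and on this graph*

$$P_b'(u;w+\tau p)=w,\qquad\langle w+\tau p,w\rangle\ge\tfrac12\|w\|^2 .$$

*Proof.* By (1.4) there is $c>0$ such that $\operatorname{dist}(\bar y;\Gamma(b))\le c\|b\|$ for small $b$, and $\|\lambda\|\le c\|\nabla g(y)^*\lambda\|$ for all $\lambda\in N_\Theta(z)$ with $(y,z)$ near $(\bar y,\bar z)$.

Consider triples $(y,v,b)$ with $(y,b)$ near $(\bar y,0)$, $v\in N_{\Gamma(b)}(y)$, and $\|v\|\le\|\bar v\|+1$. For two of them write $v=\nabla g(y)^*\lambda$ with $\lambda\in N_\Theta(g(y)+b)$, so that

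$$\langle\lambda,g(y')+b'-g(y)-b\rangle\le0.$$

Taylor expansion and addition of the symmetric inequality give, for a fixed $\rho>0$,

$$\langle v-v',y-y'\rangle\ge-\rho\big(\|y-y'\|^2+\|b-b'\|\big).$$

Take $\tau\le1/(2\rho)$. For $u=y+\tau v$ and $u'=y'+\tau v'$ we obtain

$$2\langle u-u',y-y'\rangle\ge\|y-y'\|^2-\|b-b'\|. \tag{2.4}$$

Hence $(u,b)$ determines $y=:P_b(u)$, and (ii) holds. For existence, take $\tau$ small and then $(u,b)$ close to $(\bar u,0)$. Any nearest point $y$ of $\Gamma(b)$ to $u$, together with $v=(u-y)/\tau$, gives a triple of the above kind. This proves (i).

Locally, $\operatorname{gph}P_b$ is the image of $\operatorname{gph}N_{\Gamma(b)}$ under a linear isomorphism. Thus $P_b$ is Lipschitzian and proto-differentiable, hence directionally differentiable, and (iii) follows from Section 2.1 and (2.4). $\square$

Define the *normal maps*

$$\Phi_b(u):=f(P_b(u))+\tau^{-1}\big(u-P_b(u)\big),\qquad u\in\mathcal U,\ b\in\mathcal O .$$

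They are equi-Lipschitzian in $u$ and Hölderian of order $1/2$ in $b$. Near the reference point, solutions $y\in S(a,b)$ correspond to solutions of $\Phi_b(u)=a$ through

$$y=P_b(u),\qquad u=y+\tau(a-f(y)). \tag{2.5}$$

Both formulas are Lipschitzian for fixed $b$, uniformly in $b$. Therefore $S$ has the Aubin property in $a$ uniformly in $b$ if and only if, after shrinking $\mathcal U$ and $\mathcal O$, all the maps $\Phi_b$ are linearly open on $\mathcal U$ with a common rate. In the notation of Lemma 2.1(iii),

$$\Phi_b'(u;w+\tau p)=\nabla f(y)w+p. \tag{2.6}$$

## 3. Linearly Open Normal Maps

In this section we show that a linearly open normal map cannot branch at a quadratic pair. The first lemma is a form of Fusek's theorem on isolated zeros [8].

**LEMMA 3.1 (homogeneous linearly open mappings).** *A positively homogeneous, Lipschitzian, linearly open mapping $\Phi\colon\mathbb R^m\to\mathbb R^m$ vanishes only at the origin.*

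*Proof.* Suppose that $\Phi(u_0)=0$ with $u_0\ne0$. The maps $\Phi^t(e):=\Phi(e+u_0/t)$ are equi-Lipschitzian and vanish at $0$. Along a sequence $t\downarrow0$ they converge to a linearly open, hence surjective, Lipschitzian map $F$. For any $r\in\mathbb R$ and small $t$, homogeneity gives

$$\Phi^t(e+ru_0)=(1+tr)\,\Phi^t\big(e/(1+tr)\big).$$

Thus $F(e+ru_0)=F(e)$. The range of $F$ is then a Lipschitzian image of a hyperplane and has measure zero, a contradiction. $\square$

For polyhedral cones the next statement goes back to Robinson [23]; see also Ralph [21]. For general cones it is close to the index theorem of Ma and Sun [14], and we claim no novelty for it. We include a proof because our critical cones need not be reducible.

**PROPOSITION 3.2 (normal maps of convex cones).** *Let $K\subset\mathbb R^m$ be a closed convex cone and let $A$ be an $m\times m$ matrix. If $F_K:=AP_K+I-P_K$ is linearly open and coherent, then it is a homeomorphism.*

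*Proof.* It suffices to prove injectivity, which means that $(w,n)\mapsto Aw+n$ is injective on $\operatorname{gph}N_K$. Put $L:=\operatorname{lin}K$ and argue by induction on $j:=\dim K-\dim L$. If $j=0$, then $F_K$ is linear and surjective.

Let $j\ge1$. With respect to $\mathbb R^m=\operatorname{span}K\oplus K^\perp$ we have

$$F_K(u_1,u_2)=\big(F^1(u_1),\,u_2+A_{21}P_Ku_1\big),$$

where $F^1$ is the normal map of $K$ and $A_{11}$ on $\operatorname{span}K$. The map $F^1$ inherits both hypotheses, and its injectivity implies that of $F_K$. So we may assume that $\operatorname{int}K\neq\emptyset$.

The directional derivative of $P_K$ at $x\in K$ is $P_{T_K(x)}$. Since $P_K=I-P_{K^*}$, its directional derivative at $n\in K^*$ is $P_{K\cap n^\perp}$. Hence $F_{T_K(x)}$ and $F_{K\cap n^\perp}$ are limits of rescalings of $F_K$. They are linearly open and, by (F4), coherent. The induction hypothesis gives

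$$F_{T_K(x)}\text{ and }F_{K\cap n^\perp}\text{ are injective for }x\in K\setminus L,\ \ n\in K^*\setminus\{0\}. \tag{3.1}$$

The map $F_K$ is linear on each of the solid cones $K$ and $L+K^*$. By openness both linear maps are invertible. Their images $D_0:=AK$ and $D_1:=AL+K^*$ are therefore closed convex cones with nonempty interiors.

We claim that $D_1\not\subset D_0$. If $j=1$, then $K$ and $L+K^*$ are opposite half-spaces, and the claim follows from surjectivity. If $j\ge2$, choose a boundary point $x\notin L$ of $K$ and a vector $0\ne n\in N_K(x)$. If $n=Aw$ with $w\in K$, then $(0,n)$ and $(w,0)$ are distinct points of $\operatorname{gph}N_{T_K(x)}$ with the same image, contrary to (3.1). Thus $n\in D_1\setminus D_0$.

Next, every $v\in D_1\setminus D_0$ has exactly one preimage. Write $v=Ax_0+n_0$ with $x_0\in L$ and $n_0\in K^*$, and suppose that also $v=Ax+n$ with $n\in N_K(x)$. Then $n\ne0$ because $v\notin D_0$. The pairs $(x,0)$ and $(x_0,n_0-n)$ lie in $\operatorname{gph}N_{K\cap n^\perp}$ and have the same image $v-n$. By (3.1), $x=x_0$ and $n=n_0$.

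By Lemma 3.1 the map $F_K$ is proper, so it has a degree. By the area formula and coherence, almost every point has exactly $|\deg F_K|$ preimages. Since $D_1\setminus D_0$ has nonempty interior, this number is $1$. Two points with the same image would produce, by openness, an open set of values with at least two preimages. Hence $F_K$ is injective. $\square$

**PROPOSITION 3.3 (no branching at quadratic pairs).** *Assume (1.4), and let $\Phi_b$ be linearly open on $\mathcal U$. Then $\Phi_b$ is discrete. If $u\in\mathcal U$ and the pair $(y,v)=(P_b(u),(u-P_b(u))/\tau)$ is quadratic, then $u$ is not a branch point.*

*Proof.* Each derivative $\Phi_b'(u;\cdot)$ is linearly open, so by Lemma 3.1 it vanishes only at $0$. Since

$$\Phi_b(u+e)=\Phi_b(u)+\Phi_b'(u;e)+o(\|e\|),$$

the point $u$ is isolated in its fiber, and its index equals that of $\Phi_b'(u;\cdot)$ at $0$. By (F1) and (F4), the map $\Phi_b$ and its directional derivatives are coherent.

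Suppose that $q=\delta_K+\langle\cdot,Q\,\cdot\rangle$ with $Q$ symmetric. Then $\partial(\frac12q)=Q+N_K$. With $A:=\nabla f(y)+Q$, formula (2.6) reads

$$\Phi_b'\big(u;w+\tau(Qw+n)\big)=Aw+n=F_K(w+n),\qquad(w,n)\in\operatorname{gph}N_K. \tag{3.2}$$

By Lemma 2.1(iii), the maps $F_K$ and $\Phi_b'(u;\cdot)$ thus differ by a bi-Lipschitzian change of variables. Hence $F_K$ is linearly open and coherent. By Proposition 3.2 the index is $\pm1$, and (F1) applies. $\square$

## 4. Absence of Branching for Almost All Shifts

For $\mathcal C^2$ data, degeneracy can occur for a set of shifts of positive measure. Nevertheless, nonquadratic pairs are rare.

**LEMMA 4.1 (size of the set of nonquadratic pairs).** *Let $m\ge2$. Let $E_b$ be the set of nonquadratic pairs $(y,v)\in\operatorname{gph}N_{\Gamma(b)}$ such that Robinson's condition holds at $(y,g(y)+b)$. Then $\mathcal H^{m-2}(E_b)=0$ for almost every $b\in\mathbb R^l$.*

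*Proof.* It suffices to treat the pairs for which $z:=g(y)+b$ lies in one of the countably many manifolds $M$. Let $(y,v)\in E_b$ be such a pair. By (2.2), the forms $Q_\xi$, $\xi\in\Sigma$, do not all coincide on $K$. In particular, $\Sigma$ is not a singleton, so $G(y,z)$ is not surjective.

Choose a coordinate $\xi_i$ that is nonconstant on $\Sigma$, and a point $\xi\in\operatorname{ri}\Sigma$ at which it has a rational value $c$. Put $\Pi:=\{\xi'\in\mathbb R^k\mid\xi'_i=c\}$. There are only countably many such hyperplanes. The cone $\Xi^*$ has nonempty interior and has points on both sides of $\Pi$, so $\Pi$ meets $\operatorname{int}\Xi^*$.

*Case 1: $\xi\in\operatorname{bd}\Xi^*$.* Then $\xi$ lies in the relative boundary of the $(k-1)$-dimensional convex set $\Xi^*\cap\Pi$. This relative boundary is countably $(k-2)$-rectifiable, and it is empty if $k=1$.

*Case 2: $\xi\in\operatorname{int}\Xi^*$.* The conditions $Gw\in\Xi$ and $\langle\xi,Gw\rangle=0$ now force $Gw=0$, so $K=\ker G$. Hence there are $w\in\ker G$ and a difference of multipliers $\eta\in\ker G^*$ with $\langle w,Q_\eta w\rangle\ne0$. The vector $(w,\nabla g(y)w)$ is tangent to $\mathbb R^m\times M$, and the derivative of $\langle\eta,G(\cdot,\cdot)w\rangle$ along it equals $\langle w,Q_\eta w\rangle$.

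Let $r$ be the rank of $G(y,z)$. Choose bases in which $G(y,z)$ has an identity block $G_{11}$ of order $r$ and all other blocks zero. The Schur complement

$$G_{22}-G_{21}G_{11}^{-1}G_{12} \tag{4.1}$$

is $\mathcal C^1$ near $(y,z)$ and vanishes wherever the rank is $r$. Its derivative at $(y,z)$ equals that of $G_{22}$, which we have just shown to be nonzero. Hence the points of rank $r$ near $(y,z)$ lie in a $\mathcal C^1$ hypersurface of $\mathbb R^m\times M$. By Lindelöf's theorem, applied for each $r$, countably many such hypersurfaces cover all points $(y,z)$ arising in Case 2, for all $b$ at once.

In both cases $(y,z,\xi)$ belongs to a fixed countably $(m+l-2)$-rectifiable Borel subset of the manifold $X$ from (2.3). Let $Z$ be the part of this subset where $G(y,z)$ is not surjective. The $l$-dimensional Jacobian of $\beta$ vanishes on $Z$, so the coarea formula for rectifiable sets [7, Theorem 3.2.22] gives

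$$\int_{\mathbb R^l}\mathcal H^{m-2}\big(Z\cap\beta^{-1}(b)\big)\,db=0 .$$

The pairs under consideration lie in the image of $Z\cap\beta^{-1}(b)$ under the locally Lipschitzian map $(y,z,\xi)\mapsto(y,G(y,z)^*\xi)$. This proves the lemma. $\square$

Let $\mathcal N\subset\mathbb R^l$ be the exceptional null set in Lemma 4.1, with $\mathcal N:=\emptyset$ if $m=1$. It depends only on $g$ and $\Theta$.

**THEOREM 4.2 (uniqueness for almost every fixed shift).** *Let $b\notin\mathcal N$.*

(i) *In the setting of Lemma 2.1, if $b\in\mathcal O$ and $\Phi_b$ is linearly open on $\mathcal U$, then $\Phi_b$ is a local homeomorphism.*

(ii) *Let $y\in S(a,b)$, and let Robinson's condition hold at $(y,g(y)+b)$. If $S(\cdot,b)$ has the Aubin property at $(a,y)$, then it has a single-valued Lipschitzian localization there.*

*Proof.* For $m=1$, a continuous open function on an interval is strictly monotone. Let $m\ge2$. By Proposition 3.3, $\Phi_b$ is open and discrete, and the image of its branch set lies in $\{f(y)+v\mid(y,v)\in E_b\}$. This set is $\mathcal H^{m-2}$-null by Lemma 4.1. By (F2) the branch set is empty, which proves (i).

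For (ii), construct the normal map about the given solution and apply (i) together with (2.5). $\square$

## 5. Lipschitzian Stability of Solution Maps

We first describe the linear systems that enter our criteria. Call $(y,z,\lambda)$ a *$\delta$-triple* if

$$z\in\Theta,\qquad\lambda\in\operatorname{ri}N_\Theta(z),\qquad\|y-\bar y\|+\|z-\bar z\|+\|f(y)+\nabla g(y)^*\lambda\|<\delta .$$

It represents a strictly complementary solution of (1.2) for $a=f(y)+\nabla g(y)^*\lambda$ and $b=z-g(y)$. Given a reduction at $z$, write $\lambda=\nabla h(z)^*\xi$ with $\xi\in\operatorname{int}\Xi^*$, and put

$$A:=\nabla f(y)+\nabla^2\langle\lambda,g\rangle(y),\qquad B:=\nabla g(y),\qquad H:=\nabla^2\langle\xi,h\rangle(z),$$

$$L:=\operatorname{lin}T_\Theta(z),\qquad W:=\{w\mid Bw\in L\}.$$

The pairs $(z',\nabla h(z')^*\xi')$ with $h(z')=0$ and $\xi'\in\operatorname{int}\Xi^*$ form an $l$-dimensional $\mathcal C^1$ manifold in $\operatorname{gph}N_\Theta$. Since $(z',\lambda')\mapsto z'+\lambda'$ is a bi-Lipschitzian map of this graph onto $\mathbb R^l$, the manifold is a neighborhood of $(z,\lambda)$ in the graph. Its tangent space is

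$$\mathcal T:=\{(d,\mu)\mid d\in L,\ \mu\in Hd+L^\perp\}. \tag{5.1}$$

Consequently neither $\mathcal T$ nor the *reduced Jacobian*

$$R:=P_W(A+B^*HB)|_W$$

depends on the reduction. We set $\det R:=1$ if $W=\{0\}$. The triple is *nondegenerate* if $B\mathbb R^m+L=\mathbb R^l$. Our *coherent orientation* condition is the following.

**(CO)** There are $\delta,\kappa>0$ and $\sigma\in\{-1,1\}$ such that $\sigma\det R>0$ and $\|R^{-1}\|\le\kappa$ at every nondegenerate $\delta$-triple.

Although the reference point may be degenerate, (CO) involves only nondegenerate, strictly complementary solutions of nearby problems.

**THEOREM 5.1 (uniform Aubin property in the tilt).** *Under the standing assumptions and (1.4), the following are equivalent.*

(i) *$S$ has the Aubin property in $a$ uniformly in $b$ at the reference point.*

(ii) *$S$ has a single-valued localization $s$ such that, for some $\kappa\ge0$,*

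$$\|s(a,b)-s(a',b')\|\le\kappa\big(\|a-a'\|+\|b-b'\|^{1/2}\big).$$

(iii) *Condition (CO) holds.*

*Proof.* The implication (ii)$\Rightarrow$(i) is immediate.

*(i)$\Rightarrow$(ii).* We may assume that all $\Phi_b$, $b\in\mathcal O$, are linearly open on $\mathcal U$ with rate $\gamma$. By Proposition 3.3 they are discrete. Choose a closed ball $D\subset\mathcal U$ about $\bar u$ in which $\bar u$ is the only zero of $\Phi_0$. Choose $\varepsilon>0$ with $\|\Phi_0\|>2\varepsilon$ on $\operatorname{bd}D$, and an open ball $D'\subset D$ about $\bar u$ on which $\|\Phi_0\|<\varepsilon/2$. Let $E:=\operatorname{int}(\varepsilon\mathbb B)$. For all small $b$,

$$\|\Phi_b\|>\varepsilon\text{ on }\operatorname{bd}D,\qquad\Phi_b(D')\subset E,\qquad\Phi_b\ne0\text{ on }D\setminus D'. \tag{5.2}$$

By homotopy invariance, $\sigma:=\deg(\Phi_b,\operatorname{int}D,a)$ is independent of $a\in E$ and of small $b$.

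Take one such $b$ outside $\mathcal N$. By (5.2) and Theorem 4.2(i), $\Phi_b$ is a proper local homeomorphism from the open set $\Omega_b:=D\cap\Phi_b^{-1}(E)$ to the ball $E$. It is therefore a trivial covering: each component of $\Omega_b$ is mapped homeomorphically onto $E$. Every component contains a zero of $\Phi_b$ and hence meets $D'$. Since $D'$ is a connected subset of $\Omega_b$, there is only one component. Thus $\sigma=\pm1$.

Now let $b$ be any small shift, and let $a\in E$. By (F1), the indices of the solutions of $\Phi_b(u)=a$ in $D$ are nonzero and have the same sign. Their sum is $\sigma$. So there is exactly one solution $u(a,b)$ in $D$, and all indices of $\Phi_b$ on $\mathcal U$ have sign $\sigma$.

By compactness, $u(a,b)\to\bar u$ as $(a,b)\to(0,0)$. For small parameters and $u:=u(a,b)$, linear openness of $\Phi_{b'}$ gives

$$\gamma\|u(a',b')-u\|\le\|a'-\Phi_{b'}(u)\|\le\|a'-a\|+\|\Phi_b(u)-\Phi_{b'}(u)\|.$$

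Assertion (ii) now follows from Lemma 2.1(ii) and (2.5).

For the remaining implications we need a computation. At a nondegenerate $\delta$-triple with $\delta$ small, the multiplier is unique and $K=W$. By (3.2), the map $\Phi_b$ is differentiable at $u=y+\tau B^*\lambda$, and

$$\nabla\Phi_b(u)e=(A+B^*HB)w+n\quad\text{for }e=w+\tau(Q_\xi w+n),\ \ w\in W,\ n\in W^\perp. \tag{5.3}$$

Both maps of $(w,n)$ in (5.3) are block triangular. The map $(w,n)\mapsto e$ has positive determinant, since $I+\tau Q_\xi$ is positive definite on $W$ by Lemma 2.1(iii). Hence

$$\operatorname{sign}\det\nabla\Phi_b(u)=\operatorname{sign}\det R. \tag{5.4}$$

*(i)$\Rightarrow$(iii).* At a triple as above, linear openness gives $\|\nabla\Phi_b(u)^{-1}\|\le1/\gamma$. The sign in (5.4) is the index of $\Phi_b$ at $u$, which is $\sigma$. Given $w\in W$, choose $n$ in (5.3) so that $\nabla\Phi_b(u)e=Rw$. Then $\|w\|\le2\|e\|\le2\|Rw\|/\gamma$. This proves (CO).

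*(iii)$\Rightarrow$(i).* At a nondegenerate $\delta$-triple, (5.3) gives $Rw=P_W\nabla\Phi_b(u)e$, and so $\|w\|\le\kappa\|\nabla\Phi_b(u)e\|$. Moreover,

$$e=w+\tau\big(\nabla\Phi_b(u)e-\nabla f(y)w\big).$$

The inverses of $\nabla\Phi_b(u)$ are therefore uniformly bounded. By (5.4) there is $c>0$ such that $\sigma\det\nabla\Phi_b(u)\ge c$ at all these points.

In each manifold $X$ from (2.3), let $Z'$ be the set where $\xi\in\operatorname{bd}\Xi^*$ or $G(y,z)$ is not surjective. The first part is null, and the Jacobian of $\beta$ vanishes on the second. By the coarea formula, $\mathcal H^m(Z'\cap\beta^{-1}(b))=0$ for almost every $b$. The map $(y,z,\xi)\mapsto y+\tau G(y,z)^*\xi$ is locally Lipschitzian. Hence, after shrinking $\mathcal U$ and $\mathcal O$, for almost every $b\in\mathcal O$ almost every $u\in\mathcal U$ comes from a nondegenerate $\delta$-triple.

By (F3), the maps $\Phi_b$ for these $b$ are linearly open with a common rate. The same holds for all $b\in\mathcal O$ by passing to the limit. This proves (i). $\square$

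We now turn to the full Aubin property, for which no qualification condition has to be assumed.

**THEOREM 5.2 (Aubin property and single-valued Lipschitzian localization).** *Under the standing assumptions, the following are equivalent.*

(i) *$S$ has the Aubin property at the reference point.*

(ii) *$S$ has a single-valued Lipschitzian localization at the reference point.*

(iii) *Conditions (1.4) and (CO) hold, and there are $\delta,\kappa>0$ such that at every $\delta$-triple, nondegenerate or not,*

$$\|w\|\le\kappa\,\big\|(Aw+B^*\mu,\ d-Bw)\big\|\quad\text{for all }w\in\mathbb R^m,\ (d,\mu)\in\mathcal T. \tag{5.5}$$

*Proof.* The implication (ii)$\Rightarrow$(i) is clear.

*(i)$\Rightarrow$(ii).* Let $\lambda\in N_\Theta(\bar z)\cap\ker\nabla g(\bar y)^*$. By (2.1) there are points $y_t\in\Gamma(t\lambda)$ with $\|y_t-\bar y\|=O(t)$ as $t\downarrow0$. Then

$$0\ge\langle\lambda,g(y_t)+t\lambda-\bar z\rangle=t\|\lambda\|^2+o(t),$$

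so $\lambda=0$ and (1.4) holds. Theorem 5.1 provides a single-valued localization, and (2.1) makes it Lipschitzian.

*(ii)$\Rightarrow$(iii).* Conditions (1.4) and (CO) follow from the preceding paragraph and Theorem 5.1. Given a $\delta$-triple and $(d,\mu)\in\mathcal T$, take a $\mathcal C^1$ curve $(z_t,\lambda_t)$ in $\operatorname{gph}N_\Theta$ through $(z,\lambda)$ with velocity $(d,\mu)$. Then $y_t:=y+tw$ belongs to $S(a_t,b_t)$, where

$$a_t:=f(y_t)+\nabla g(y_t)^*\lambda_t,\qquad b_t:=z_t-g(y_t).$$

The velocity of $(a_t,b_t)$ at $t=0$ is $(Aw+B^*\mu,\,d-Bw)$. For small $\delta$, the Lipschitz continuity of $s$ gives (5.5).

*(iii)$\Rightarrow$(ii).* Theorem 5.1 gives a continuous localization $s$. We show that its distributional derivatives are bounded. Consider the locally Lipschitzian KKT mapping

$$\Psi(y,p):=\big(f(y)+\nabla g(y)^*(p-P_\Theta p),\ P_\Theta p-g(y)\big).$$

Choose a small open ball $Y$ about $\bar y$, and then an open ball $O$ about $(0,0)$ so small that $\operatorname{cl}s(O)\subset Y$. Put $\Omega:=\{(y,p)\mid y\in Y,\ \Psi(y,p)\in O\}$. Then

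$$y=s(\Psi(y,p))\quad\text{on }\Omega .$$

By (1.4), the map $\Psi\colon\Omega\to O$ is proper and surjective. Its fibers are convex, being translates of multiplier sets. By the area formula, almost every fiber is finite and consists of points where $\Psi$ has a nonsingular derivative. Such a fiber is a singleton. Thus $\Psi$ has degree $\pm1$, and

$$\int_\Omega\psi(\Psi)\det\nabla\Psi=\pm\int_O\psi,\qquad\int_\Omega|\psi(\Psi)\det\nabla\Psi|=\int_O|\psi| \tag{5.6}$$

for every continuous $\psi$ with compact support in $O$.

The points $p=z+\nabla h(z)^*\xi$ with $z\in M$ and $\xi\in\operatorname{bd}\Xi^*$ form a null set. Hence $(y,P_\Theta p,p-P_\Theta p)$ is a $\delta$-triple for almost every $(y,p)\in\Omega$. At such points, (5.1) and (5.5) give

$$\|w\|\le\kappa\|\nabla\Psi(y,p)(w,\pi)\|\quad\text{for all }(w,\pi)\in\mathbb R^m\times\mathbb R^l .$$

Let $c^j$ be the $j$th column of the adjugate matrix of $\nabla\Psi$. Since $\|\nabla\Psi\,c^j\|=|\det\nabla\Psi|$, its first $m$ components satisfy $|c^j_i|\le\kappa|\det\nabla\Psi|$ a.e.

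For $\psi\in\mathcal C_c^\infty(O)$, Piola's identity $\operatorname{div}c^j=0$ yields

$$\operatorname{div}\big(\psi(\Psi)c^j\big)=(\partial_j\psi)(\Psi)\det\nabla\Psi$$

in the sense of distributions. Testing against the coordinate $y_i$ and using (5.6), we obtain

$$\Big|\int_Os_i\,\partial_j\psi\Big|=\Big|\int_\Omega y_i\,(\partial_j\psi)(\Psi)\det\nabla\Psi\Big|=\Big|\int_\Omega\psi(\Psi)\,c^j_i\Big|\le\kappa\int_O|\psi| .$$

Therefore $s$ is Lipschitzian on $O$. $\square$

## 6. Applications and Examples

### 6.1. Inequality constraints

Let $\Theta=\mathbb R^l_-$, so that (1.4) is the Mangasarian–Fromovitz condition. Denote by $\bar I$ the set of active indices at $\bar y$, and by $\Lambda$ the set of $\lambda\in N_\Theta(\bar z)$ with $f(\bar y)+\nabla g(\bar y)^*\lambda=0$. Put

$$\Lambda_J:=\{\lambda\in\Lambda\mid\operatorname{supp}\lambda\subset J\},\qquad\mathcal J:=\{J\subset\bar I\mid\Lambda_J\ne\emptyset\}.$$

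Let $B_J(y)$ be the Jacobian of $(g_i)_{i\in J}$. For $\lambda\in\Lambda_J$, let $R_{J,\lambda}$ be the compression of $\nabla f(\bar y)+\nabla^2\langle\lambda,g\rangle(\bar y)$ to $\ker B_J(\bar y)$.

The conditions below are known to be sufficient when constant rank is imposed on all subsets of $\bar I$; see [6, 13]. We show that, with constant rank restricted to $\mathcal J$, they are both sufficient and necessary, even for the Aubin property.

**COROLLARY 6.1 (characterization for inequality constraints).** *For $\Theta=\mathbb R^l_-$, the properties in Theorem 5.2 hold if and only if the following three conditions are satisfied.*

(a) *The Mangasarian–Fromovitz condition holds at $\bar y$.*

(b) *For each $J\in\mathcal J$, the rank of $B_J(y)$ is constant near $\bar y$.*

(c) *The determinants $\det R_{J,\lambda}$ have one nonzero sign over all $J\in\mathcal J$ and $\lambda\in\Lambda_J$ for which $B_J(\bar y)$ has full row rank.*

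*Proof.* We may assume (a). At a $\delta$-triple we have $H=0$, the active set of $z$ is $J=\operatorname{supp}\lambda$, and $W=\ker B_J(y)$. By boundedness of the multipliers, $J\in\mathcal J$ for small $\delta$, and $\operatorname{dist}(\lambda;\Lambda_J)\to0$ as $\delta\downarrow0$. Conversely, for $J\in\mathcal J$, every $y$ near $\bar y$ occurs in such triples with $\lambda$ arbitrarily close to any given element of $\Lambda_J$. After minimization over $(d,\mu)$, estimate (5.5) becomes

$$\|w\|\le\kappa\,\big\|(P_WAw,\ B_J(y)w)\big\|,\qquad w\in\mathbb R^m. \tag{6.1}$$

Suppose that (CO) and (6.1) hold. Then $R$ is invertible. Given $w_0\in W^\perp$, choose $w_1\in W$ with $P_WA(w_0+w_1)=0$. Estimate (6.1) gives $\|w_0\|\le\kappa\|B_J(y)w_0\|$. So all nonzero singular values of $B_J(y)$ are at least $1/\kappa$, and their continuity implies (b). Passing to the limit in (CO), with $y=\bar y$, gives (c).

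Now suppose that (b) and (c) hold, and let $J\in\mathcal J$. By (b), the Schur complement (4.1), formed for $B_J$, vanishes near $\bar y$. Differentiating it shows that $\nabla^2\langle\eta,g_J\rangle(\bar y)$ vanishes as a bilinear form on $\ker B_J(\bar y)$ whenever $B_J(\bar y)^*\eta=0$. Thus $R_{J,\lambda}$ is independent of $\lambda\in\Lambda_J$.

Take a vertex $\lambda'$ of $\Lambda_J$. The gradients indexed by its support are independent, so they extend to a basis of the rows of $B_J(\bar y)$, indexed by some $J'\subset J$. Then $R_{J,\lambda}=R_{J',\lambda'}$, and by (c) this operator is invertible with the prescribed determinant sign.

By (b), $P_W$ depends continuously on $y$. Compactness of $\Lambda_J$ now gives the same sign and a uniform bound on $R^{-1}$ at all $\delta$-triples with $\delta$ small. In particular, (CO) holds. Finally, write $w=w_0+w_1\in W^\perp\oplus W$. For a fixed constant $C$,

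$$\|w_0\|\le C\|B_J(y)w\|,\qquad\|w_1\|\le C\big(\|P_WAw\|+\|w_0\|\big),$$

which gives (6.1). $\square$

### 6.2. Lorentz and semidefinite cones

**REMARK 6.2 (the criteria in terms of the initial data).** The cone enters (CO) and (5.5) only through the subspace $L$ and the form $\langle d,Hd\rangle$ on $L$. These are explicit for the standard cones; cf. [1].

Consider the Lorentz cone $\{(z_1,\tilde z)\mid z_1\ge\|\tilde z\|\}$. At interior points $L=\mathbb R^l$, at the vertex $L=\{0\}$, and in both cases $H=0$. At a nonzero boundary point with $\lambda=t(-1,\tilde z/z_1)$ and $t>0$,

$$L=\lambda^\perp,\qquad\langle d,Hd\rangle=t\big(\|\tilde d\|^2-d_1^2\big)/z_1 .$$

For the cone of positive semidefinite matrices, let the columns of $E$ be a basis of $\ker z$, and let $z^\dagger$ be the pseudoinverse of $z$. Then

$$L=\{d\mid E^*dE=0\},\qquad\langle d,Hd\rangle=-2\langle\lambda,d\,z^\dagger d\rangle .$$

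### 6.3. Sharpness

The first example exhibits, with two quadratic inequalities, the kind of branching found in [14].

**EXAMPLE 6.3 (uniformity in the shift cannot be dropped).** Let $\Theta=\mathbb R^2_-$, $\bar y=0\in\mathbb R^3$, $f\equiv(0,0,1)$, and

$$g_1(y)=\tfrac12(y_1^2-3y_2^2)-y_3,\qquad g_2(y)=\tfrac12(y_2^2-3y_1^2)-y_3 .$$

Condition (1.4) holds. For small $a$, put $c:=(a_1,a_2)/(1-a_3)$. In a solution $y\in S(a,0)$, the coordinate $y_3$ is the larger of the two quadratic terms, and $(y_1,y_2)$ is any admissible entry of the following table.

| $(y_1,y_2)$ | admissible when |
|---|---|
| $(c_1,-c_2/3)$ | $\lvert c_2\rvert\le3\lvert c_1\rvert$ |
| $(-c_1/3,c_2)$ | $\lvert c_1\rvert\le3\lvert c_2\rvert$ |
| $-\tfrac12(c_1+c_2)(1,1)$ | $\lvert c_1-c_2\rvert\le2\lvert c_1+c_2\rvert$ |
| $-\tfrac12(c_1-c_2)(1,-1)$ | $\lvert c_1+c_2\rvert\le2\lvert c_1-c_2\rvert$ |

Each boundary ray of one of these double sectors also bounds a second sector lying on its other side, and the two formulas agree on that ray. Hence every solution $(y_1,y_2)$ can be continued along every segment in the $c$-plane with Lipschitz constant $1$. Thus $S(\cdot,0)$ has the Aubin property. Yet there are three solutions for $c=(t,0)$ with $t\ne0$. In particular, the null set in Theorem 4.2 can be nonempty.

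**EXAMPLE 6.4 (the exponent $1/2$ is sharp).** Let $\Theta=\mathbb R^2_-$, $\bar y=0\in\mathbb R^2$, $f\equiv(0,1)$, and $g(y)=(\frac12y_1^2-y_2,\ y_1^2-y_2)$. The first coordinate of a solution minimizes the uniformly strongly convex function

$$(1-a_2)\max\{\tfrac12y_1^2+b_1,\ y_1^2+b_2\}-a_1y_1 ,$$

so the properties in Theorem 5.1 hold. For $a=(2t,0)$ with $t>0$, the shifts $(t^2/2,0)$ and $(2t^2,0)$ give $y_1=t$ and $y_1=2t$, respectively. No exponent larger than $1/2$ is possible, and the properties in Theorem 5.2 fail.

## 7. Concluding Remarks

For $\mathcal C^2$-cone reducible constraints, the equivalence between the Aubin property and single-valued Lipschitzian behavior does not depend on nondegeneracy, once shifts of the constraint are included among the perturbations. The results apply to saddle points and nongradient equilibria as well as to minimizers.

Two limitations should be stated. First, (CO) and (5.5) are neighborhood conditions, and we give no general criterion in terms of derivatives at the reference point alone. The constant rank condition in Corollary 6.1 shows that some neighborhood information is unavoidable for Theorem 5.2, in agreement with [10].

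Second, assumption (A) cannot simply be deleted. When $g$ is the identity, shifts only translate the feasible set, and the example of [14] applies. For arbitrary convex cones, whose projections need not be directionally differentiable, our arguments do not decide whether the Aubin property implies even the isolated calmness studied in [19].
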